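\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EN}{\mathbb{E}_N}
\newcommand{\Wc}{\mathcal{W}_l^C}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\title{\textbf{A short proof of the central limit theorem\\ for fixed effects as generated regressors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment conditions often contain fixed effects that must be estimated from a long panel. Huang (2026) showed that a cross-fitted GMM estimator based on orthogonal moments is then asymptotically normal, with a consistent sandwich variance. We give a short proof. One identity splits the error in each individual's moment into two nearly centered terms and a remainder that is small in mean absolute value. A single bound on this remainder serves both the limit distribution and the variance estimator, and it absorbs shrinkage of the fixed effects. Several of the original conditions become unnecessary. The original proof also takes two properties of the shrinkage variants for granted. We state them, give sufficient conditions for them, and show that neither can be dropped.
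\end{abstract}

\section{Introduction}

Suppose that a parameter $\mu_0$ satisfies
\begin{equation}
\E[m(W_i,\alpha_i,\mu_0)]=0, \label{eq:mom}
\end{equation}
where $W_i$ is observed and $\alpha_i$ is the fixed effect in the panel regression
\begin{equation}
Y_{it}=X_{it}'\beta_0+\alpha_i+u_{it},\qquad i\le N,\quad t\le T. \label{eq:panel}
\end{equation}
A leading case is the regression of students' later outcomes on teacher value-added. The error in an estimate of $\alpha_i$ has order $T^{-1/2}$ and may be correlated with $W_i$, so plug-in inference can fail.

Huang (2026) estimates $\alpha_i$ from the first $T-1$ periods and uses the residual of the last period to make the moment orthogonal. Theorem 1 of that paper states that the resulting GMM estimator is $\sqrt N$-asymptotically normal and that its sandwich variance estimator is consistent. The estimated effects may be shrunk by Empirical Bayes (EB) or by Stein's Unbiased Risk Estimation (SURE).

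The original proof has four lemmas and three propositions. It removes the nuisance estimates one at a time, and each removal is done twice: once for a sum and once for a sum of squares. The second pass uses fourth moments and a third derivative of $m$. Shrinkage requires a further decomposition into five terms.

Our proof rests on the inequality
\begin{equation}
\Big(\frac1N\sum_{i=1}^N|x_i|^2\Big)^{1/2}\le \frac1{\sqrt N}\sum_{i=1}^N|x_i|. \label{eq:key}
\end{equation}
An error whose absolute values sum to $o_p(\sqrt N)$ is harmless for the central limit theorem. By (\ref{eq:key}) it is also harmless for the variance estimator, however it depends on the other individuals. We show that all errors but two are of this kind, including those caused by shrinkage. Each of the two exceptions needs one second moment calculation. We treat the variance estimator last, when the $\sqrt N$ rate is already known, and (\ref{eq:key}) then also disposes of the error from estimating $\mu_0$. The second pass and the five-term decomposition disappear, together with the conditions that supported them.

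For the shrinkage variants, Huang's proof uses two properties that are not among the numbered assumptions. The estimated adjustment coefficient is treated as a function of certain conditioning variables, and the prior variance selected by SURE is taken to stay away from zero. We use both, in weaker form, and list them as assumptions. Section \ref{sec:shrink} shows that the theorem is false if either is omitted. That section plays no part in the proof.

\bigskip
\textbf{Literature}
\bigskip

The estimator and the theorem are due to Huang (2026), whose proof is the only earlier one we know. We retain from it the moment calculations for the two centered terms and the rate for the largest estimated noise variance. Conditioning on the other folds comes from debiased machine learning (Chernozhukov et al., 2018, 2022). The 2022 paper also supplies the reduction of variance estimation to mean square convergence of the moments. The GMM linearization is classical (Newey and McFadden, 1994). General theorems such as that of Chernozhukov, Newey and Singh (2021) require all nuisance estimates to come from other folds, which is impossible for $\alpha_i$.

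Bonhomme, Jochmans and Weidner (2024) and Bonhomme et al.\ (2026) construct different, higher-order orthogonal moments for models with individual effects. Xie (2025) and Chen, Gu and Kwon (2025) study regressions on shrunken effects. The SURE rule goes back to Xie, Kou and Brown (2012). Our counterexample for it is an extreme case of dependence between effects and their precision, a theme of Chen (2022).

\bigskip

Sections \ref{sec:model} and \ref{sec:proc} recall the model and the estimator. Section \ref{sec:theory} states the assumptions and the theorem, and Section \ref{sec:shrink} examines the two conditions on shrinkage. Appendix \ref{ap:main} contains the entire proof of the theorem, and Appendix \ref{ap:shrink} the proofs for Section \ref{sec:shrink}.

\section{Fixed effects and orthogonal moments}\label{sec:model}

Limits are taken as $N\to\infty$ with $T=T_N$, and $C$ is a constant that does not depend on $N$. We write $|\cdot|$ for the Euclidean or Frobenius norm. For an array $x=(x_i)_{i\le N}$ let
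\[
\EN x=\frac1N\sum_{i=1}^Nx_i,\qquad \|x\|_1=\EN|x|,\qquad \|x\|_2=(\EN|x|^2)^{1/2}.
\]
Thus (\ref{eq:key}) reads $\|x\|_2\le\sqrt N\|x\|_1$. Let $X_i=(X_{i1}',\dots,X_{iT}')'$, and let $\bar Y_i$, $\bar X_i$ and $\bar u_i$ be averages over $t\le T-1$.

\begin{assumption}\label{as:model}
For each $N$ the individuals are iid and satisfy (\ref{eq:mom}) and (\ref{eq:panel}). Moreover $\sqrt N/T\to0$, and for all $t$,
\[
\E[u_{it}\mid X_{it},\alpha_i,(Y_{is},X_{is})_{s<t}]=0,\qquad \E u_{it}^2=\sigma^2,\qquad \E|X_{it}|^2\le C .
\]
\end{assumption}

Split the derivative of the moment into its conditional mean and a residual:
\[
\partial_\alpha m(W_i,\alpha_i,\mu_0)=a_i+\xi_i,\qquad a_i=\E[\partial_\alpha m(W_i,\alpha_i,\mu_0)\mid X_i,\alpha_i].
\]
At the true parameters, the orthogonal moment and the Jacobian of $m$ are
\[
\psi_i=m(W_i,\alpha_i,\mu_0)+a_iu_{iT},\qquad \Gamma_i=\partial_\mu m(W_i,\alpha_i,\mu_0).
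\]

\section{Estimation procedure}\label{sec:proc}

We recall Huang's estimator. The preliminary steps used to learn $a_i$ are omitted, since they enter the theorem only through a rate condition.

\begin{algorithm}\leavevmode
\begin{enumerate}
\item Fix $L\ge2$ and nonrandom folds $I_1,\dots,I_L$ that partition the individuals, with $|I_l|\ge\lfloor N/L\rfloor$. Let $\Wc$ be the data outside $I_l$.
\item For each $l$ and each $i\in I_l$:
\begin{enumerate}
\item Compute $\tilde\beta_l$ from $\Wc$ and set $\tilde\alpha_i=\bar Y_i-\bar X_i'\tilde\beta_l$.
\item Either set $\hat\alpha_i=\tilde\alpha_i$, or shrink toward the fold mean:
\[
\hat\alpha_i=\tilde\alpha_i-s_iz_i,\qquad z_i=\tilde\alpha_i-\frac1{|I_l|}\sum_{j\in I_l}\tilde\alpha_j,\qquad s_i=\frac{v_i}{v_i+\hat\lambda_l}.
\]
Here $v_i=(T-1)^{-2}\sum_{t<T}(Y_{it}-X_{it}'\tilde\beta_l-\tilde\alpha_i)^2$, and $s_i=0$ if $v_i=0$.\footnote{Theorem \ref{thm} and its proof allow any other estimate $v_i\ge0$, such as a Newey--West estimate.} EB takes $\hat\lambda_l=(|I_l|-1)^{-1}\sum_{i\in I_l}(z_i^2-v_i)$. SURE takes $\hat\lambda_l\in[0,\infty]$ to minimize $\sum_{i\in I_l}U_i$, where $U_i=v_i+s_i^2z_i^2-2v_is_i$.
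\item Estimate $a_i$ by $\tilde a_i$, the value at $(X_i,\tilde\alpha_i)$ or at $(X_i,\hat\alpha_i)$ of a function fitted on $\Wc$.
\end{enumerate}
\item For $i\in I_l$ put
\[
\hat\psi_i(\mu)=m(W_i,\hat\alpha_i,\mu)+\tilde a_i(Y_{iT}-X_{iT}'\tilde\beta_l-\hat\alpha_i).
\]
Given a symmetric weighting matrix $\hat\Upsilon$, let $\hat\mu$ minimize $(\EN\hat\psi(\mu))'\hat\Upsilon(\EN\hat\psi(\mu))$.
\item With $\hat G=\EN\partial_\mu m(W,\hat\alpha,\hat\mu)$ and $\hat\Omega=\EN[\hat\psi(\hat\mu)\hat\psi(\hat\mu)']$, report
\[
\hat V=(\hat G'\hat\Upsilon\hat G)^{-1}\hat G'\hat\Upsilon\hat\Omega\hat\Upsilon\hat G(\hat G'\hat\Upsilon\hat G)^{-1}.
\]
\end{enumerate}
\end{algorithm}

\section{Asymptotic Theory}\label{sec:theory}

We refer to Assumptions 1--7 of Huang (2026) as H1--H7. There $T\propto N^g$ with $1/2<g<1$. As in Huang's proofs, individuals are iid and finite moments are understood to be bounded in $N$. Our Assumption \ref{as:model} then follows from H1 and H4(ii). After each further assumption we say where it comes from.

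\begin{assumption}\label{as:first}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\tilde\beta_l-\beta_0=o_p(N^{-1/2})$ for each $l$.
\item $\|\tilde a-a\|_2^2=o_p(\min\{1,T/N\})$.
\item The following holds either with $S_i=(X_i,\bar Y_i,\alpha_i)$ or with $S_i=(X_i,(Y_{it})_{t<T},\alpha_i)$. For $i\in I_l$, $\tilde a_i$ is a function of $\Wc$ and $(S_j)_{j\in I_l}$, and $\max_i\E[u_{iT}^2\mid S_i]=O_p(1)$.
\end{enumerate}
\end{assumption}

Condition (i) weakens the rate $O_p((NT)^{-1/2})$ in H2(i). In particular it tolerates the $O(1/T)$ bias of the within estimator in a dynamic panel (Nickell, 1981). Condition (ii) follows from H2(iv), which requires the rate $o_p(N^{-\zeta})$ with $\zeta\ge1-g$. Condition (iii) with the first choice of $S_i$ is Huang's setting: the variance bound is H4(i), and the proof of Huang's Lemma A.2 takes $\tilde a_i$ to be a function of $(X_i,\bar Y_i)$ given $\Wc$. The second choice allows $\tilde a_i$ to depend on the shrunken effects.

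\begin{assumption}\label{as:mom}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\sup_\alpha|\partial_\alpha^2m(W_i,\alpha,\mu_0)|\le C$.
\item $\E|\xi_i|^2\le C$ and $\E[|a_i||X_{iT}|]\le C$.
\item $\E|\xi_i\bar u_i|^2\to0$ and $\sqrt N\,\E[\xi_i\bar u_i]\to0$.
\end{enumerate}
\end{assumption}

Condition (i) is in H4(i), condition (ii) is weaker than H4(iii), and condition (iii) is H3(ii).

\begin{assumption}[Only if the effects are shrunk]\label{as:shrink}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\alpha_i$ has a fixed distribution with finite, positive variance.
\item $\E[(Tv_i)^q\mid\Wc]=O_p(1)$ for $i\in I_l$ and some $q\ge2$ with $N^{1/2+1/q}/T\to0$.
\item If SURE is used, $1/\hat\lambda_l=O_p(1)$ for each $l$.
\end{enumerate}
\end{assumption}

Conditions (i) and (ii) are H3(iii) and H3(iv), with $q=2+\delta$. The proof of Huang's Lemma A.4 uses $\hat\lambda_l\pto\mathrm{Var}(\alpha_i)$ for SURE without deriving it. Condition (iii) is weaker, and Proposition \ref{prop:sure} below gives primitive conditions for it.

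\begin{proposition}\label{prop:main}
Under Assumptions \ref{as:model}--\ref{as:shrink}, the errors $R_i=\hat\psi_i(\mu_0)-\psi_i$ satisfy
\begin{equation}
\sqrt N\,|\EN R|+\|R\|_2\pto0. \label{eq:negl}
\end{equation}
\end{proposition}

The remaining conditions concern the GMM step.

\begin{assumption}\label{as:gmm}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The parameter space contains a ball around $\mu_0$ on which $m$ is continuously differentiable in $\mu$. For some $\gamma>0$, all $\alpha$ and all $\mu$ in this ball,
\[
|\partial_\mu m(W_i,\alpha,\mu)-\Gamma_i|\le F_{1i}|\alpha-\alpha_i|+F_{2i}|\mu-\mu_0|^\gamma,
\]
where $F_{1i},F_{2i}\ge0$ and $\E[F_{1i}^2+F_{2i}]\le C$.
\item $|\psi_i|^2$ and $|\Gamma_i|$ are uniformly integrable over $N$, $\E[\psi_i\psi_i']\to\Omega$, and $\E\Gamma_i\to G$, where $G$ has full column rank.
\item $\hat\Upsilon\pto\Upsilon$, a positive definite matrix.
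\end{enumerate}
\end{assumption}

The differentiability in (i) is part of H6(iv), and the inequality follows from H7 by the mean value inequality in $\alpha$. Huang applies the iid limit theorems to $\psi_i$ and $\Gamma_i$ with fixed $\Omega$ and $G$. When their distributions do not vary with $N$, (ii) is just H6(ii) and the first sentence of H7. Our wording also covers distributions that vary. Condition (iii) defines $\Upsilon$ as in Huang's theorem.

\begin{theorem}[Huang, 2026, Theorem 1]\label{thm}
Let Assumptions \ref{as:model}--\ref{as:gmm} hold and suppose that $\hat\mu\pto\mu_0$. Then, with no shrinkage, with EB or with SURE,
\[
\sqrt N(\hat\mu-\mu_0)\dto\mathcal N(0,V)\qquad\text{and}\qquad\hat V\pto V,
\]
where $V=(G'\Upsilon G)^{-1}G'\Upsilon\Omega\Upsilon G(G'\Upsilon G)^{-1}$.
\end{theorem}

The proof makes no use of H2(ii), H2(iii), H3(i), H4(iv), H5, H6(i), H6(iii) or H6(v). Nor does it need the fourth moment in H4(iii) or the third derivative in H6(iv).

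\section{Conditions for the shrinkage variants}\label{sec:shrink}

\subsection{The prior variance selected by SURE}

Assumption \ref{as:shrink}(iii) holds unless the noise is concentrated on individuals whose effect equals the population mean.

\begin{proposition}\label{prop:sure}
Let Assumptions \ref{as:model}, \ref{as:first}(i) and \ref{as:shrink}(i)--(ii) hold. Put $\omega_i=(T-1)^{-1}\sum_{t<T}u_{it}^2$ and $d_i=\min\{1,|\alpha_i-\E\alpha_i|\}$. Then Assumption \ref{as:shrink}(iii) holds if
\begin{equation}
\liminf_{N\to\infty}\E[\omega_id_i]>0. \label{eq:nondeg}
\end{equation}
When $\sigma^2>0$, (\ref{eq:nondeg}) holds if either $\E[u_{it}^2\mid\alpha_i]=\sigma^2$ for all $t$, or $\mathbb P(\alpha_i=\E\alpha_i)=0$.
\end{proposition}

For continuously distributed effects and nonzero noise, therefore, the condition follows from Huang's assumptions. It cannot be dropped in general.

\begin{example}\label{ex:sure}
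Take $T=\lceil N^{3/5}\rceil$, $X_{it}=0$ and $\tilde\beta_l=\beta_0$. Let $\alpha_i$ equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Let $\eta_i$ and $\epsilon_{it}$ be fair random signs, independent of each other and of $\alpha_i$. Set
\[
u_{i1}=\alpha_i\epsilon_{i1}\sqrt{1+\eta_i/2},\qquad u_{it}=(1-\alpha_i^2)\epsilon_{it}\quad(t\ge2),\qquad W_i=\eta_i\alpha_i,
\]
and $m(W,\alpha,\mu)=W\alpha-\mu$. Here $\mu_0=0$ and $a_i=0$, and we take $\tilde a_i=0$. With SURE, H1--H7 hold and $\hat\mu$ is consistent, but $\sqrt N\hat\mu\pto-\infty$.
\end{example}

\subsection{Shrunken effects in the adjustment coefficient}

Suppose that step 2(c) evaluates the fitted function at the shrunken effect. Theorem \ref{thm} applies if the variance of $u_{iT}$ given the whole past is bounded. This is the same as the bound in H4(i) when $X_i$ contains the lagged outcomes, as it does in Huang's simulations and application. The bound in H4(i) also suffices when the fitted function is Lipschitz in $\alpha$ with an $O_p(1)$ constant (Remark \ref{rem:lip}). It does not suffice for an arbitrary fitted function.

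\begin{example}\label{ex:meas}
Take $T=\lceil N^{3/5}\rceil$, $k=T-1$ and $p=N^{-1/2}$. Let $W_i$ and $\alpha_i$ be standard normal, $A_i$ Bernoulli$(p)$, $B_{it}$ Bernoulli$(1/k)$ and $\epsilon_i$ a fair sign, all independent. Set
\[
u_{it}=\frac{(1-A_i)(kB_{it}-1)}{\sqrt{(1-p)(k-1)}}\quad(t<T),\qquad u_{iT}=\frac{A_i\epsilon_i}{\sqrt p}.
\]
Let $X_{it}=0$ for $t<T$, $X_{iT}=(\alpha_i,\bar Y_i)'$, $\tilde\beta_l=\beta_0=0$ and $m(W,\alpha,\mu)=W-\mu$. Use EB and take $\tilde a_i=\mathbf 1\{\hat\alpha_i=\bar Y_i=\alpha_i\}$, a function of $(X_i,\hat\alpha_i)$. Then H1--H7 hold and $V=1$, but $\sqrt N\hat\mu\dto\mathcal N(0,2)$.
\end{example}

\section{Conclusion}

Two terms in the error of Huang's orthogonal moment have to average out across individuals. All the others, including the effect of shrinkage, are small in absolute value. Separating the two kinds gives asymptotic normality and a consistent variance estimator from one calculation, under fewer conditions.

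\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bonhomme, S., K. Jochmans, W. K. Newey and M. Weidner (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.
\item Bonhomme, S., K. Jochmans and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\item Chen, J. (2022). Empirical Bayes when estimation precision predicts parameters. arXiv:2212.14444.
\item Chen, J., J. Gu and S. Kwon (2025). Empirical Bayes shrinkage (mostly) does not correct the measurement error in regression. arXiv:2503.19095.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.
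\item Chernozhukov, V., J. C. Escanciano, H. Ichimura, W. K. Newey and J. M. Robins (2022). Locally robust semiparametric estimation. \emph{Econometrica} 90, 1501--1535.
\item Chernozhukov, V., W. K. Newey and R. Singh (2021). A simple and general debiased machine learning theorem with finite sample guarantees. arXiv:2105.15197.
\item Huang, J. (2026). Fixed effects as generated regressors. arXiv:2602.08899.
\item Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics} 4, 2111--2245.
\item Nickell, S. (1981). Biases in dynamic models with fixed effects. \emph{Econometrica} 49, 1417--1426.
\item Xie, T. (2025). Automatic inference for value-added regressions. arXiv:2503.19178.
\item Xie, X., S. C. Kou and L. D. Brown (2012). SURE estimates for a heteroscedastic hierarchical model. \emph{Journal of the American Statistical Association} 107, 1465--1479.
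\end{list}

\appendix
\numberwithin{lemma}{section}
\numberwithin{remark}{section}

\section{Proofs for Section \ref{sec:theory}}\label{ap:main}

We use three textbook facts. If $Z\ge0$ has a conditional expectation that is $o_p(1)$, or $O_p(1)$, then so is $Z$ (Markov's inequality). If the $x_i$ are iid for each $N$ and $|x_i|$ is uniformly integrable, then $\EN x-\E x_i\pto0$ (law of large numbers). If in addition $|x_i|^2$ is uniformly integrable, $\E x_i=0$ and $\E[x_ix_i']\to\Omega$, then $\sqrt N\EN x\dto\mathcal N(0,\Omega)$ (Lindeberg's theorem).

For $i\in I_l$ write
\[
b_i=\tilde\beta_l-\beta_0,\qquad \Delta_i=\tilde a_i-a_i,\qquad e_i=\hat\alpha_i-\alpha_i,\qquad h_i=e_i-\bar u_i .
\]

\begin{lemma}\label{lem}
Under Assumptions \ref{as:model}, \ref{as:first}(i) and \ref{as:shrink}, $\|\bar u\|_2=O_p(T^{-1/2})$ and $\|h\|_2=o_p(N^{-1/2})$.
\end{lemma}

\begin{proof}
The $u_{it}$ are martingale differences, so $\E\bar u_i^2=\sigma^2/(T-1)$. Also $\tilde\alpha_i-\alpha_i=\bar u_i-\bar X_i'b_i$ and $\E|\bar X_i|^2\le C$. This proves the lemma without shrinkage.

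Shrinkage adds $-s_iz_i$ to $h_i$. By Assumption \ref{as:shrink}(ii),
\[
\max_iv_i\le\Big(\sum_iv_i^q\Big)^{1/q}=O_p(N^{1/q}/T)=o_p(N^{-1/2}).
\]
Since $\|\tilde\alpha-\alpha\|_2\pto0$, the sample standard deviations of $\tilde\alpha$ and $\alpha$ in each fold differ by $o_p(1)$. Hence $\hat\lambda_l\pto\mathrm{Var}(\alpha_i)>0$ for EB, while for SURE we have Assumption \ref{as:shrink}(iii). Centering reduces a sum of squares, so $\|z\|_2\le\|\tilde\alpha\|_2=O_p(1)$. Therefore, with probability tending to one,
\[
\|sz\|_2\le\frac{\max_iv_i}{\min_l\hat\lambda_l}\,\|z\|_2=o_p(N^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:main}}]
Taylor's theorem gives
\[
m(W_i,\hat\alpha_i,\mu_0)=m(W_i,\alpha_i,\mu_0)+(a_i+\xi_i)e_i+\rho_i,\qquad|\rho_i|\le Ce_i^2 .
\]
The adjustment term in $\hat\psi_i$ equals $\tilde a_i(u_{iT}-X_{iT}'b_i-e_i)$. When the two are added, $a_ie_i$ cancels:
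\begin{equation}
R_i=r_i+\xi_i\bar u_i+\Delta_iu_{iT},\qquad r_i=\xi_ih_i+\rho_i-\Delta_ie_i-\tilde a_iX_{iT}'b_i. \label{eq:id}
\end{equation}
By the triangle inequality it suffices to check (\ref{eq:negl}) for each of the three terms of $R_i$.

\emph{First term.} By Cauchy--Schwarz,
\[
\|r\|_1\le\|\xi\|_2\|h\|_2+C\|e\|_2^2+\|\Delta\|_2\|e\|_2+\max_i|b_i|\,\Big(\EN[|a||X_{\cdot T}|]+\|\Delta\|_2\|X_{\cdot T}\|_2\Big).
\]
Lemma \ref{lem} gives $\|e\|_2=O_p(T^{-1/2})+o_p(N^{-1/2})$. Each of the four summands is then $o_p(N^{-1/2})$ by Assumptions \ref{as:model}, \ref{as:first}(i)--(ii) and \ref{as:mom}(ii). By (\ref{eq:key}),
\[
\sqrt N|\EN r|+\|r\|_2\le2\sqrt N\|r\|_1\pto0 .
\]

\emph{Second term.} The $\xi_i\bar u_i$ are iid, so Assumption \ref{as:mom}(iii) gives
\[
\E\big[N|\EN[\xi\bar u]|^2+\|\xi\bar u\|_2^2\big]\le N|\E[\xi_i\bar u_i]|^2+2\,\E|\xi_i\bar u_i|^2\to0 .
\]

\emph{Third term.} Fix $l$ and condition on $\Wc$ and $(S_j)_{j\in I_l}$. For $i\in I_l$ the $\Delta_i$ are then constants, and the $u_{iT}$ are independent with mean zero by Assumption \ref{as:model}. Thus $N^{-1}|\sum_{i\in I_l}\Delta_iu_{iT}|^2$ and $N^{-1}\sum_{i\in I_l}|\Delta_iu_{iT}|^2$ have the same conditional expectation,
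\[
\frac1N\sum_{i\in I_l}|\Delta_i|^2\,\E[u_{iT}^2\mid S_i]\le\|\Delta\|_2^2\,\max_i\E[u_{iT}^2\mid S_i]\pto0 .
\]
Apply Markov's inequality and add over the $L$ folds.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm}}]
Let $D=\hat\mu-\mu_0$. With probability tending to one, $\hat\mu$ is interior to the ball of Assumption \ref{as:gmm}(i), and
\begin{equation}
\hat\psi_i(\hat\mu)=\psi_i+R_i+J_iD,\qquad J_i=\int_0^1\partial_\mu m(W_i,\hat\alpha_i,\mu_0+tD)\,dt. \label{eq:lin}
\end{equation}
Both $\|J-\Gamma\|_1$ and $|\hat G-\EN\Gamma|$ are at most $\|F_1\|_2\|e\|_2+\|F_2\|_1|D|^\gamma=o_p(1)$. By the law of large numbers, $\EN J\pto G$ and $\hat G\pto G$.

Substituting (\ref{eq:lin}) in the first order condition $\hat G'\hat\Upsilon\EN\hat\psi(\hat\mu)=0$ gives, with probability tending to one,
\[
\sqrt ND=-(\hat G'\hat\Upsilon\,\EN J)^{-1}\hat G'\hat\Upsilon\,\sqrt N\,\EN[\psi+R].
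\]
Assumption \ref{as:model} implies $\E\psi_i=0$. Lindeberg's theorem, Proposition \ref{prop:main} and Slutsky's lemma now yield $\sqrt ND\dto\mathcal N(0,V)$.

For the variance, apply (\ref{eq:key}) to $J_i-\Gamma_i\mathbf 1\{|\Gamma_i|\le N^{1/4}\}$:
\[
N^{-1/2}\|J\|_2\le N^{-1/4}+\big\|\Gamma\,\mathbf 1\{|\Gamma|>N^{1/4}\}\big\|_1+\|J-\Gamma\|_1\pto0 .
\]
Here the mean of the middle term tends to zero by uniform integrability. Since $D=O_p(N^{-1/2})$, (\ref{eq:lin}) shows that
\[
\varepsilon_N:=\|\hat\psi(\hat\mu)-\psi\|_2\le\|R\|_2+\|J\|_2|D|\pto0 .
\]
Hence $|\hat\Omega-\EN[\psi\psi']|\le\varepsilon_N^2+2\varepsilon_N\|\psi\|_2\pto0$. The law of large numbers gives $\hat\Omega\pto\Omega$, and $\hat V\pto V$ follows by continuity.
\end{proof}

\section{Supplementary results and proofs for Section \ref{sec:shrink}}\label{ap:shrink}

\begin{remark}[Lipschitz fitted functions]\label{rem:lip}
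Let the fitted function in step 2(c) be Lipschitz in $\alpha$ with an $O_p(1)$ constant. Moving its argument from $\tilde\alpha_i$ to $\hat\alpha_i$ changes $\tilde a$ by $O_p(\|sz\|_2)=o_p(N^{-1/2})$ in $\|\cdot\|_2$. This does not affect Assumption \ref{as:first}(ii). By Cauchy--Schwarz it changes $R$ by $o_p(N^{-1/2})$ in $\|\cdot\|_1$, so the change can be included in $r$ in (\ref{eq:id}).
\end{remark}

\begin{remark}[Efficient weighting]
Theorem \ref{thm}, like the original, takes the limit of $\hat\Upsilon$ as given. Huang suggests inverting $\hat\Omega$ computed at preliminary estimates $\tilde\mu_l\pto\mu_0$. Apply the last step of our proof in each fold with $D=\tilde\mu_l-\mu_0$. For nonsingular $\Omega$, it shows that this weight tends to $\Omega^{-1}$ whenever $\|J\|_2|D|\pto0$, and thus whenever $\tilde\mu_l$ is $\sqrt N$-consistent.

Consistency of $\tilde\mu_l$ is enough under H6(iv)--(v) if $M_{1i}=\sup_\mu|\partial_\mu m(W_i,\alpha_i,\mu)|$, with the supremum over the ball, has a bounded second moment. Indeed, Taylor's theorem gives $|J_i|\le M_{1i}+M_{2i}^2+Ce_i^2$, where $M_{2i}$ is the envelope in H6(v), and $\|e^2\|_2\le\sqrt N\|e\|_2^2\pto0$. The term bounded by $M_{1i}$ is missing from the expansion in the proof of Huang's Proposition 2.
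\end{remark}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:sure}}]
In this proof averages and norms are taken over one fold $I_l$. Comparing the SURE criterion at $\hat\lambda_l$ with its value at $\infty$ gives
\begin{equation}
\|sz\|_2^2\le2\|vs\|_1. \label{eq:basic}
\end{equation}
Suppose $\hat\lambda_l<\infty$, as otherwise there is nothing to bound. Since $s_i\le1$ and $\hat\lambda_ls_i\le v_i$, (\ref{eq:basic}) implies $(\|v\|_2+\hat\lambda_l)\|sz\|_2^2\le4\|v\|_2^2$. Since $v_i=(v_i+\hat\lambda_l)s_i$, Cauchy--Schwarz gives $\|vz\|_1\le(\|v\|_2+\hat\lambda_l)\|sz\|_2$. With $\tau_i=(T-1)v_i$, these two bounds combine to
\[
\|\tau z\|_1^2\le4\|\tau\|_2^2\,(\|v\|_2+\hat\lambda_l).
\]
As $\|\tau\|_2=O_p(1)$ and $\|v\|_2\pto0$, it suffices to bound $\|\tau z\|_1$ away from zero.

We have $\|z-(\alpha-\E\alpha_i)\|_2\pto0$. By Cauchy--Schwarz, and then Chebyshev's inequality given $\Wc$,
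\[
\|\tau z\|_1\ge\|\tau d\|_1-o_p(1)=\E[\tau_id_i\mid\Wc]-o_p(1).
\]
Now $\sqrt{\tau_i}$ is the root mean square over $t<T$ of $u_{it}-\bar u_i-(X_{it}-\bar X_i)'b_i$. Hence
\[
\E[(\sqrt{\tau_i}-\sqrt{\omega_i})^2\mid\Wc]\le2\sigma^2/(T-1)+2C|b_i|^2\pto0 .
\]
Since $\E\omega_i=\sigma^2$, it follows that $\E[|\tau_i-\omega_i|\mid\Wc]\pto0$. Thus $\|\tau z\|_1\ge\E[\omega_id_i]-o_p(1)$, which proves the first claim.

If $\E[u_{it}^2\mid\alpha_i]=\sigma^2>0$, then $\E[\omega_id_i]=\sigma^2\E d_i>0$. Suppose instead that $d_i>0$ almost surely. Choose $K$ so that $\E[\tau_i^2\mid\Wc]\le K^2$ with probability at least $1/2$ for large $N$. Then choose $c>0$ with $K\,\mathbb P(d_i<c)^{1/2}\le\sigma^2/2$. On that event,
\[
\E[\omega_id_i]+o_p(1)=\E[\tau_id_i\mid\Wc]\ge c\big(\E[\tau_i\mid\Wc]-K\,\mathbb P(d_i<c)^{1/2}\big)\ge c\sigma^2/2-o_p(1).
\]
Because $\E[\omega_id_i]$ is not random, (\ref{eq:nondeg}) follows.
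\end{proof}

\begin{proof}[\textbf{Verification of Example \ref{ex:sure}}]
Sequential exogeneity holds with $\sigma^2=1/2$. The data and $Tv_i$ are bounded, $m$ is affine in $(\alpha,\mu)$, $\tilde a=a$, and $\E[\xi_i\bar u_i]=\E[W_i\bar u_i]=0$. By (\ref{eq:basic}), $\|\hat\alpha-\alpha\|_2^2=O_p(1/T)$. These facts give H1--H7 and the consistency of
\[
\hat\mu=\EN[W\hat\alpha]=O_p(N^{-1/2})-\EN[Wsz].
\]

Fix a fold. Let $k=T-1$, so that $N\asymp k^{5/3}$. Put $\tau_i=kv_i$, and write a candidate prior variance as $\kappa/k$. Then $s_i=\tau_i/(\tau_i+\kappa)$ and
\[
kU_i=\tau_i(1-s_i)^2+s_i^2(kz_i^2-\tau_i).
\]
The fold mean of $\tilde\alpha$ is $O_p(N^{-1/2})$. Each of the following two groups makes up a fraction $1/2+o_p(1)$ of the fold.

\emph{Individuals with $\alpha_i=0$.} Here $\tau_i=1-1/k-\bar u_i^2$ and $|s_i-1/(1+\kappa)|\le|\tau_i-1|$. Thus, uniformly in $\kappa$,
\[
kU_i=\Big(\frac{\kappa}{1+\kappa}\Big)^2+\frac{kz_i^2-1}{(1+\kappa)^2}+O\big(|\tau_i-1|(1+kz_i^2)\big).
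\]
Since $\E\bar u_i^4=O(k^{-2})$, the group average of $kz_i^2-1$ is $O_p(k^{-1}+N^{-1/2}+k/N)$, and that of the last term is $O_p(1/k)$. The group average of $kU_i$ is therefore $(\kappa/(1+\kappa))^2+O_p(k^{-2/3})$, uniformly in $\kappa$.

\emph{Individuals with $\alpha_i=\pm1$.} Here $\tau_i=(1+\eta_i/2)(k-1)/k^2$, so $s_i\le2/(k\kappa)$. Also $z_i=\alpha_i+o_p(1)$ uniformly in $i$. With probability tending to one, $ks_i^2/2\le kU_i\le2/k+2ks_i^2$ for all these $i$ and all $\kappa$.

At $\kappa=k^{-1/4}$ the fold average of $kU_i$ is $O_p(k^{-1/2})$, and at the minimizer $\hat\kappa$ it is no larger. The first group then forces $\hat\kappa=O_p(k^{-1/4})$. In the second group the average of $s_i^2$ must tend to zero, which forces $k\hat\kappa\pto\infty$. Hence $s_i=(1+\eta_i/2+o_p(1))/(k\hat\kappa)$ uniformly in the second group, while $W_i=0$ in the first. The fold average of $W_is_iz_i$ is thus $(1/4+o_p(1))/(k\hat\kappa)$. Since $\sqrt N\asymp k^{5/6}$ and $k\hat\kappa=O_p(k^{3/4})$ in every fold, $\sqrt N\hat\mu\pto-\infty$.
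\end{proof}

\begin{proof}[\textbf{Verification of Example \ref{ex:meas}}]
Let $K_i=\sum_{t<T}B_{it}$. Then $\bar u_i=0$ exactly when $A_i=1$ or $K_i=1$. On this event $v_i=0$ exactly when $A_i=1$, and $z_i\ne0$ almost surely. Hence $\tilde a_i=A_i$ almost surely. As $a_i=0$, we get $\E\Delta_i^2=N^{-1/2}$, which gives H2. Next,
\[
\E[u_{iT}^2\mid X_i,\bar Y_i,\alpha_i]=\frac{\mathbf 1\{\bar u_i=0\}}{\mathbb P(\bar u_i=0)}\le\frac1{\mathbb P(K_i=1)}\le3,
\]
which gives H4(i). Sequential exogeneity holds with $\sigma^2=1$. The moments of $Tv_i\le CK_i$ are bounded, so Lemma \ref{lem} gives H3(i). The other conditions are immediate, because $\xi_i=0$, $\tilde a_i$ is bounded and $m=W-\mu$. Finally $\hat\alpha_i=\alpha_i$ when $A_i=1$, so $\hat\mu=\EN[W+A\epsilon/\sqrt p]$. These summands have mean zero, variance $2$ and fourth moment $O(\sqrt N)$. Lyapunov's central limit theorem gives $\sqrt N\hat\mu\dto\mathcal N(0,2)$.
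\end{proof}

\end{document}
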